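\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\T}{\mathbb T}
\newcommand{\hD}{\hat D}
\newcommand{\tD}{\tilde D}

\title{A Small-Gain Proof of Local Stability for Delay-Adaptive\\ 3-D Formation Control with Actuated Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a continuum of agents on a cylindrical communication graph whose leaders are actuated through an unknown constant delay with known positive bounds. Wang, Diagne and Qi designed a full-state delay-adaptive controller for this system. Their main theorem asserts boundedness in an $H^2$-type norm, and regulation, when the initial state and the initial delay estimation error are small. We give a short proof with the same controller, update law and norm, and we obtain exponential decay of the state. One linear small-gain estimate, applied to the solution and its derivatives, replaces the adaptive target system and its Lyapunov functionals. Like the original, the theorem concerns solutions that have the regularity expressed by the norm. We also show that such solutions exist globally for small compatible data if the delay lies strictly between its bounds.
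\end{abstract}

\section{Introduction}

In a large multi-agent system the agent index can be treated as a continuous variable. The consensus protocol then becomes a Laplacian \cite{FBG}, and steering a formation through its leaders becomes a boundary control problem for a parabolic partial differential equation (PDE) \cite{FK,QVK}. A delay in the leaders' commands can be compensated by prediction \cite{Art}. In \cite{Krs}, prediction is combined with backstepping for an unstable reaction-diffusion equation, and \cite{QWFD} extends this design to formations on a cylinder. Both controllers require the value of the delay.

For an unknown delay, adaptive predictors are constructed in \cite{BK} for finite-dimensional plants and in \cite{WQD} for a 1-D reaction-diffusion equation. Wang, Diagne and Qi \cite{WDQ} treat the cylinder, and their Theorem~1 states local boundedness and regulation. Its proof, the only one we know, maps the closed loop to a nonlinear target system and compares the two systems in a norm containing third derivatives. It then differentiates a Lyapunov--Krasovskii functional, tunes fourteen Young parameters and bounds five groups of remainders. Regulation takes a second functional and a convergence lemma.

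Our proof starts from the observation that the smallness hypothesis of the theorem includes the delay estimation error. With the exact delay, the controller is the ordinary backstepping feedback evaluated at the future state. With a nearby estimate, however it varies in time, the controller is a small perturbation of that feedback in $L^2$ of time. The resulting linear estimate also applies to the derivatives of the solution. Since the update law is quadratic in the state, the total movement of the delay estimate is small, which closes the argument. We use no estimate from \cite{WDQ} or \cite{WQD}. Besides textbook analysis, we need only the classical backstepping kernel of \cite{SK}.

The ideas have precedents. Robustness of predictors to delay mismatch is proved by small gain in \cite{KK} for finite-dimensional plants. For PDEs it is studied in \cite{LPS1,LPS2} with predictors acting on finitely many modes, and in \cite{GQD} by a Lyapunov method for the backstepping predictor under random delays. Predictor estimates in $L^2$ of time appear for a different PDE in \cite{CB}. In finite dimensions, \cite{BCP} shows that a local delay-adaptive result needs only a growth condition on the update law. Our passage from an integral bound to exponential decay follows Datko \cite{Dat}.

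Sections~\ref{s:model} and~\ref{s:ctrl} recall the model and the controller. Section~\ref{s:main} gives the update law and the theorem, which is proved in Section~\ref{s:proof}. Section~\ref{s:concl} concludes. Appendix~\ref{s:app} treats existence of solutions, which \cite{WDQ} takes for granted; it is not used in the proof of the theorem.

\medskip
\noindent\textbf{Notation:} Let $\T=\mathbb R/2\pi\mathbb Z$ and $\Omega=(0,1)\times\T$, with coordinates $(s,\theta)$. The argument $\theta$ is usually omitted. We write $\|\cdot\|$ for the $L^2$ norm on $\Omega$ or $\T$, and $\|\cdot\|_{-1}$ for the norm of $H^{-1}(\Omega)$ dual to $\|\nabla\cdot\|$ on $H^1_0(\Omega)$. We set
\[
\Lambda=(1-\partial_\theta^2)^{1/2},\qquad \|f\|_{(t_0,t_1)}^2=\int_{t_0}^{t_1}\|f(t)\|^2\dd t .
\]
A dot denotes $\partial_t$. The relation $A\lesssim B$ means $A\le CB$ with $C$ depending only on the parameters $\lambda,\underline D,\overline D,\varrho$ below, and never on the length of a time interval. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

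\section{PDE model of the agents}\label{s:model}

In \cite{QWFD,WDQ}, the horizontal position $u=x+\mathrm jy$ of the agent $(s,\theta)$ obeys $\dot u=\Delta u+\beta_1\partial_su+\lambda_1u$. The height obeys an equation of the same form with real coefficients and needs no separate treatment. The desired formation $\bar u$ is an equilibrium. The leaders at $s=0$ stay at their desired positions, and those at $s=1$ are displaced from theirs by $U(t-D)$. Put
\[
\phi=e^{\beta_1s/2}(u-\bar u),\qquad \Phi=e^{\beta_1/2}U,\qquad \lambda=\lambda_1-\beta_1^2/4\in\mathbb C.
\]
The error system is
\begin{gather}
\dot\phi=\Delta\phi+\lambda\phi,\qquad \phi(0,t)=0,\qquad \phi(1,t)=b(t),\label{plant}\\
\vartheta(s,t)=\Phi(t+D(s-1)),\qquad b(t)=\vartheta(0,t)=\Phi(t-D).\label{act}
\end{gather}
Equivalently, the actuator state $\vartheta$ solves $D\dot\vartheta=\partial_s\vartheta$ with $\vartheta(1,t)=\Phi(t)$. Its initial value prescribes $\Phi$ on $[-D,0]$. As in \cite{WDQ}, the controller uses both $\phi$ and $\vartheta$.

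\begin{assumption}\label{as}
The constant $D$ belongs to a known interval $[\underline D,\overline D]\subset(0,\infty)$.
\end{assumption}

\section{The delay-adaptive boundary controller}\label{s:ctrl}

\subsection{Fourier series}

Let $g_n$ and $f_{ni}$, for $n\in\mathbb Z$ and $i\ge1$, denote coefficients in the orthonormal bases $(2\pi)^{-1/2}e^{\mathrm jn\theta}$ of $L^2(\T)$ and $\pi^{-1/2}e^{\mathrm jn\theta}\sin(i\pi s)$ of $L^2(\Omega)$. Two integrations by parts turn \eqref{plant} into
\begin{equation}\label{modes}
\dot\phi_{ni}=(\lambda-\mu_{ni})\phi_{ni}+c_ib_n,\qquad \mu_{ni}=n^2+i^2\pi^2,\qquad c_i=\sqrt2(-1)^{i+1}i\pi .
\end{equation}
We have $\|f\|_{-1}^2=\sum|f_{ni}|^2/\mu_{ni}$. When the initial value $\phi_0$ is only in $H^{-1}$ and $b$ is only square integrable, we take \eqref{modes} as the meaning of \eqref{plant}.

\subsection{The 2-D controller}

The backstepping kernel of \cite{SK} is
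\[
k(s,\xi)=-\lambda\xi\,\frac{I_1\big(\sqrt{\lambda(s^2-\xi^2)}\big)}{\sqrt{\lambda(s^2-\xi^2)}},
\]
where $I_1$ is the modified Bessel function. It is entire in $(\lambda,s,\xi)$ and satisfies
\begin{equation}\label{kernel}
\partial_s^2k-\partial_\xi^2k=\lambda k,\qquad k(s,0)=0,\qquad k(s,s)=-\lambda s/2 .
\end{equation}
The delay-free feedback is $Kf=\int_0^1k(1,\xi)f(\xi)\dd\xi$, a bounded operator from $L^2(\Omega)$ to $L^2(\T)$. Thus $(Kf)_n=\sum_ik_if_{ni}$ with $k_i=\sqrt2\int_0^1k(1,\xi)\sin(i\pi\xi)\dd\xi$. One integration by parts gives $|k_i|\lesssim1/i$.

For $0<s\le1$ and $d\in[\underline D,\overline D]$, define
\[
(\Gamma(s,d)f)_n=\sum_ik_ie^{(\lambda-\mu_{ni})ds}f_{ni},\qquad
(G(s,d)g)_n=d\sum_ik_ic_ie^{(\lambda-\mu_{ni})ds}g_n .
\]
These operators commute with $\Lambda$. Their integral kernels are called $\gamma$ and $d\,p$ in \cite{WDQ}. Given an estimate $\hD(t)$ of the delay, set
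\begin{equation}\label{h}
h(s,t)=\vartheta(s,t)-\Gamma(s,\hD(t))\phi(t)-\int_0^sG(r,\hD(t))\vartheta(s-r,t)\dd r .
\end{equation}
The control law of \cite{WDQ} is $h(1,t)=0$. With $X=(\phi,\Phi)$, it reads\footnote{This is equation (46) of \cite{WDQ}, on which the analysis there rests. Its transcription (56) in terms of $U$ has a stray factor $e^{\beta_1/2}$, and a time argument that amounts to $G(r,D)$ in place of $G(r,\hD)$. Making that replacement in $F$ changes nothing in our proof.}
\begin{equation}\label{law}
\Phi=F(\hD)X,\qquad (F(d)X)(t):=\Gamma(1,d(t))\phi(t)+\int_0^1G(r,d(t))\Phi(t-Dr)\dd r .
\end{equation}
We write $F'$ and $F''$ for the operators obtained by differentiating $\Gamma$ and $G$ in $d$.

\section{The main result}\label{s:main}

The update law of \cite{WDQ}, with gain $\varrho>0$, is
\begin{equation}\label{update}
\dot{\hD}=\varrho\operatorname{Proj}_{[\underline D,\overline D]}\{\tau\},\qquad
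\tau=-2\operatorname{Re}\int_\Omega(1+s)\,\overline h\,P_1\dd\theta\dd s,\qquad
P_1(s,t)=\Gamma(s,\hD(t))\dot\phi(t).
\end{equation}
The projection equals $0$ if $\hD=\underline D$ and $\tau<0$, or if $\hD=\overline D$ and $\tau>0$. Otherwise it equals $\tau$. For complex states we read the product $hP_1$ of \cite{WDQ} as the real inner product, so that $\hD$ is real.

The formula for $P_1$ is a shorter form of the one in \cite[(32)]{WDQ}. In the original variables, that formula gives the $n$th coefficient of $P_1$ as
\[
\frac1{\hD}\int_0^1\partial_s\gamma_n(s,\xi)\phi_n(\xi)\dd\xi-\partial_\xi\gamma_n(s,1)b_n,\qquad
\gamma_n(s,\xi)=\sqrt2\sum_ik_ie^{(\lambda-\mu_{ni})\hD s}\sin(i\pi\xi).
\]
By \eqref{modes}, this equals $\sum_ik_ie^{(\lambda-\mu_{ni})\hD s}\dot\phi_{ni}$.

Let $\tD=D-\hD$. The functional of \cite{WDQ} is $\Psi_1=N+\tD^2$, where
\begin{align*}
N={}&\|\phi\|_{H^2}^2+\|\dot\phi\|_{H^1}^2+\|\vartheta\|_{H^2}^2+\|\partial_{s\theta\theta}\vartheta\|^2+\|\partial_{ss\theta}\vartheta\|^2\\
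&+\|b\|^2+\|\partial_\theta b\|^2+\|\partial_\theta^2b\|^2+\|\dot b\|^2+\|\partial_\theta\dot b\|^2 .
\end{align*}
A \emph{solution} on $[0,T_*)$, $T_*\le\infty$, is understood to have the regularity that this functional presupposes: $\phi\in C([0,T_*);H^2)\cap C^1([0,T_*);H^1)$, and $N$ is finite and continuous. The estimate $\hD$ is locally absolutely continuous, takes values in $[\underline D,\overline D]$, and satisfies \eqref{update} almost everywhere.

\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold. There are positive constants $\mathcal M_1,\mathcal R_1,\omega$, depending only on $\lambda,\underline D,\overline D,\varrho$, such that every solution of \eqref{plant}, \eqref{act}, \eqref{law}, \eqref{update} with $\Psi_1(0)<\mathcal M_1$ satisfies
\begin{equation}\label{claim}
\Psi_1(t)\le\mathcal R_1\Psi_1(0),\qquad N(t)\le\mathcal R_1e^{-\omega t}N(0),\qquad 0\le t<T_* .
\end{equation}
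If $T_*=\infty$, then $\max_{\overline\Omega}|\phi(\cdot,t)|$ and $\max_{\overline\Omega}|\vartheta(\cdot,t)|$ tend to zero exponentially.
\end{theorem}

\begin{remark}
Theorem~1 of \cite{WDQ} consists of the first bound in \eqref{claim} and the two limits, for $0<\varrho<1$ and without a rate. It tacitly assumes a global solution. Appendix~\ref{s:app} supplies one for small compatible data when $\underline D<D<\overline D$. Theorem~\ref{thm} also covers $D=\underline D$ and $D=\overline D$, but there we do not claim global existence: if the projection puts a corner in $\Phi$, then $\Psi_1$ ceases to be finite.
\end{remark}

\section{Proof of the main result}\label{s:proof}

The proof has three steps:
\begin{enumerate}
\item a linear estimate, valid for any delay estimate that stays near $D$;
\item a bound on $N$, obtained by applying that estimate to derivatives of the solution;
\item a continuity argument, which keeps $\hD$ near $D$ and yields regulation.
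\end{enumerate}

\noindent\textbf{(1) The linear estimate}

\begin{lemma}\label{l:ker}
For $0\le l\le3$ and $d\in[\underline D,\overline D]$,
\[
\|\Lambda\partial_d^l\Gamma(1,d)f\|\lesssim\|f\|,\qquad
\int_0^1\|\partial_d^l\Gamma(s,d)f\|^2\dd s\lesssim\|f\|_{-1}^2,\qquad
\|\partial_d^lG(s,d)g\|\lesssim s^{-1/2}\|g\| .
\]
\end{lemma}

\begin{proof}
For $\mu>0$ and $0<s\le1$ we have $|\partial_d^le^{(\lambda-\mu)ds}|\lesssim(1+\mu s)^le^{-\underline D\mu s}\lesssim e^{-\underline D\mu s/2}$. Since $\sum|k_i|^2\lesssim1$, the Cauchy--Schwarz inequality gives
\[
|(\partial_d^l\Gamma(s,d)f)_n|^2\lesssim\sum_ie^{-\underline D\mu_{ni}s}|f_{ni}|^2 .
\]
Multiply by $1+n^2$ at $s=1$, or integrate in $s$, and sum over $n$. This proves the first two bounds. The third follows from $|k_ic_i|\lesssim1$ and $\sum_ie^{-\underline Di^2\pi^2s/2}\lesssim s^{-1/2}$.
\end{proof}

\begin{lemma}\label{l:heat}
Let $\phi$ solve \eqref{modes} with $\phi_0\in H^{-1}$ and $\|b\|_{(0,T)}<\infty$. Then
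\begin{align}
\|\phi(T)\|_{-1}^2+\|\phi\|_{(0,T)}^2&\le e^{2|\lambda|T}\big(\|\phi_0\|_{-1}^2+\|b\|_{(0,T)}^2\big),\label{open}\\
\|\phi\|_{(0,T)}&\lesssim\|\phi_0\|_{-1}+\|b-K\phi\|_{(0,T)} .\label{closed}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{modes} and Young's inequality,
\[
\frac{\mathrm d}{\mathrm dt}\frac{|\phi_{ni}|^2}{\mu_{ni}}+|\phi_{ni}|^2\le2|\lambda|\frac{|\phi_{ni}|^2}{\mu_{ni}}+\frac2{i^2\pi^2}|b_n|^2 .
\]
Gronwall's inequality and summation give \eqref{open}.

By \eqref{open} and density, it suffices to prove \eqref{closed} for smooth, compactly supported $\phi_0$ and $b$, for which $\phi$ is smooth. Put $w(s)=\phi(s)-\int_0^sk(s,\xi)\phi(\xi)\dd\xi$. Two integrations by parts and \eqref{kernel} give
\[
\dot w=\Delta w,\qquad w(0,t)=0,\qquad w(1,t)=b-K\phi .
\]
The Volterra map $\phi\mapsto w$ has a bounded inverse on $L^2$. It is also bounded on $H^{-1}$, because $k(s,0)=0$ makes its transpose $f\mapsto f(\xi)-\int_\xi^1k(s,\xi)f(s)\dd s$ bounded on $H_0^1$. Now apply \eqref{open} to $w$, with $\lambda=0$.
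\end{proof}

Fix $T>0$. Call $X=(\phi,\Phi)$ a \emph{trajectory} if $\phi_0\in H^{-1}$, $\|\Lambda\Phi\|_{(-D,T)}<\infty$, and \eqref{modes} holds with $b=\Phi(\cdot-D)$. No control law is imposed. Its size and the size of its initial data are
\[
[X]=\|\phi\|_{(0,T)}+\|\Lambda\Phi\|_{(-D,T)},\qquad [X]_0=\|\phi_0\|_{-1}+\|\Lambda\Phi\|_{(-D,0)} .
\]
Both are finite, by \eqref{open}. For any measurable $d:[0,T]\to[\underline D,\overline D]$, Lemma~\ref{l:ker} and Minkowski's integral inequality give
\begin{equation}\label{Fbound}
\|\Lambda F^{(l)}(d)X\|_{(0,T)}\lesssim[X]\quad(l\le2),\qquad
\|\Lambda(F(d)-F(D))X\|_{(0,T)}\lesssim\sup|d-D|\,[X] .
\end{equation}

\begin{lemma}\label{l:gain}
There is $\varepsilon>0$, depending only on $\lambda,\underline D,\overline D$, such that if $\sup|d-D|\le\varepsilon$, every trajectory satisfies
\[
[X]\lesssim[X]_0+\|\Lambda(\Phi-F(d)X)\|_{(0,T)} .
\]
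\end{lemma}

\begin{proof}
The input up to time $T$ determines $\phi$ up to time $T+D$, and \eqref{modes} gives
\[
\phi_{ni}(t+D)=e^{(\lambda-\mu_{ni})D}\phi_{ni}(t)+Dc_i\int_0^1e^{(\lambda-\mu_{ni})Dr}\Phi_n(t-Dr)\dd r .
\]
Multiply by $k_i$ and sum over $i$. For almost every $t$, the sum passes under the integral, with majorant a multiple of $r^{-1/2}|\Phi_n(t-Dr)|$. We obtain the predictor identity $(F(D)X)(t)=K\phi(t+D)$. Hence $v=\Phi-F(D)X$ satisfies
\begin{equation}\label{pred}
v(t)=\Phi(t)-K\phi(t+D)=(b-K\phi)(t+D).
\end{equation}

On the first delay interval,
\[
\|\phi\|_{(0,D)}+\|\Lambda\phi(D)\|_{-1}\lesssim[X]_0 .
\]
The first term is bounded by \eqref{open}. For the second, split $\phi$ into its responses to $\phi_0$ and to $b$. Use $\sqrt{1+n^2}\,e^{-\mu_{ni}D}\lesssim1$ for the former, and \eqref{open} with input $\Lambda b$ for the latter.

Next apply \eqref{closed} to $\Lambda\phi$ on $(D,T+D)$. By \eqref{pred},
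\[
\|\Lambda\phi\|_{(D,T+D)}\lesssim[X]_0+\|\Lambda v\|_{(0,T)} .
\]
Since $\Phi=v+K\phi(\cdot+D)$, the same bound holds for $\|\Lambda\Phi\|_{(0,T)}$. Together with \eqref{Fbound}, this yields
\[
[X]\lesssim[X]_0+\|\Lambda v\|_{(0,T)}\lesssim[X]_0+\|\Lambda(\Phi-F(d)X)\|_{(0,T)}+\varepsilon[X].
\]
For small $\varepsilon$ the last term is absorbed on the left.
\end{proof}

\noindent\textbf{(2) The bound on the state}

\begin{proposition}\label{p:N}
There is $C\ge1$, depending only on $\lambda,\underline D,\overline D,\varrho$, such that a solution with $N\le1$ and $|\tD|\le\varepsilon$ on $[0,T]$ satisfies
\begin{equation}\label{key}
|\dot{\hD}|\le CN\ \text{ a.e.\ on }[0,T],\qquad N(T)+\int_0^TN\dd t\le CN(0).
\end{equation}
\end{proposition}

\begin{proof}
Let $m=\phi-sb$, which vanishes at $s=0$ and $s=1$, and put
\[
E=\|\Delta m\|^2+\|\nabla\dot m\|^2,\qquad
W(t)=\int_{t-D}^t\big(\|\Lambda^2\Phi\|^2+\|\Lambda^2\dot\Phi\|^2+\|\Lambda\ddot\Phi\|^2\big)\dd t' .
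\]
By \eqref{act}, $W$ is equivalent to the sum of the three $\vartheta$-terms of $N$. The one-dimensional trace inequality gives $\|\Lambda^2b\|^2+\|\Lambda\dot b\|^2\lesssim W$. Also $E\asymp\|m\|_{H^2}^2+\|\dot m\|_{H^1}^2$. Therefore $N\asymp E+W$. Moreover, $\ddot\phi=(\Delta+\lambda)\dot\phi$ is continuous in $H^{-1}$, with
\begin{equation}\label{phitt}
\|\ddot\phi\|_{-1}\lesssim\|\dot\phi\|_{H^1}\le N^{1/2}.
\end{equation}

\emph{The update law.} Apply Lemma~\ref{l:ker} and Young's convolution inequality to \eqref{h} and \eqref{update}. This gives $\|h\|+\|P_1\|\lesssim N^{1/2}$, so $|\dot{\hD}|\le\varrho|\tau|\lesssim N$. By the product rule, the same bounds give
\[
\|\dot h\|+\|\dot P_1\|\lesssim\|\dot\vartheta\|+\|\dot\phi\|+\|\ddot\phi\|_{-1}+|\dot{\hD}|N^{1/2}\lesssim N^{1/2}.
\]
Thus $\tau$ is Lipschitz and
\begin{equation}\label{tau}
|\tau|+|\dot\tau|\lesssim N\le1 .
\end{equation}

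\emph{Three trajectories.} Equation \eqref{modes} commutes with $\Lambda$ and $\partial_t$. By \eqref{phitt} and the finiteness of $W$, the pairs $\Lambda X$, $\Lambda\dot X$ and $\ddot X$ are therefore trajectories, and
\[
[\Lambda X]_0+[\Lambda\dot X]_0+[\ddot X]_0\lesssim N(0)^{1/2}.
\]
Write $F=F(\hD)$, and likewise for $F'$ and $F''$. By Lemma~\ref{l:ker} and Fubini's theorem, $FX$, $F'X$ and $F\dot X$ are absolutely continuous and obey the product rule. On the open set of times where $\underline D<\hD<\overline D$, differentiating $\Phi=FX$ gives
\begin{equation}\label{diff}
\dot\Phi-F\dot X=\varrho\tau F'X,\qquad
\ddot\Phi-F\ddot X=2\varrho\tau F'\dot X+\varrho^2\tau^2F''X+\varrho\dot\tau F'X .
\end{equation}
Outside this set, both left-hand sides vanish almost everywhere. Indeed, the derivative of an absolutely continuous function vanishes almost everywhere on each level set; apply this first to $\hD$ and then to $\dot\Phi-F\dot X$.

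Now use Lemma~\ref{l:gain} with $d=\hD$ for each of the three trajectories, bounding the right-hand sides of \eqref{diff} by \eqref{Fbound} and \eqref{tau}:
\[
[\Lambda X]\lesssim N(0)^{1/2},\qquad
[\Lambda\dot X]\lesssim N(0)^{1/2}+[\Lambda X],\qquad
[\ddot X]\lesssim N(0)^{1/2}+[\dot X]+[X].
\]
Since $\Lambda\ge1$, it follows that
\begin{equation}\label{three}
[\Lambda X]+[\Lambda\dot X]+[\ddot X]\lesssim N(0)^{1/2}.
\end{equation}

\emph{Return to $N$.} From \eqref{three} we get $W(T)+\int_0^TW\dd t\lesssim N(0)$. It also shows that
\[
\Delta m=\dot\phi-\lambda\phi-s\partial_\theta^2b,\qquad
\Delta\dot m=\ddot\phi-\lambda\dot\phi-s\partial_\theta^2\dot b,\qquad
\ddot m=\ddot\phi-s\ddot b
\]
all have norm $\|\cdot\|_{(0,T)}\lesssim N(0)^{1/2}$. As $E=\sum(\mu_{ni}^2|m_{ni}|^2+\mu_{ni}|\dot m_{ni}|^2)$ and $\mu_{ni}\ge1$, we obtain $\int_0^TE\dd t\lesssim N(0)$. Integrating the derivative of each term of this series gives
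\[
E(T)\le E(0)+2\int_0^T\|\Delta\dot m\|\big(\|\Delta m\|+\|\ddot m\|\big)\dd t\lesssim N(0).
\]
Since $N\asymp E+W$, this proves \eqref{key}.
\end{proof}

\noindent\textbf{(3) Local stability and regulation}

\medskip
Choose $\mathcal M_1>0$ with $C\mathcal M_1<1$ and $\sqrt{\mathcal M_1}+C^2\mathcal M_1<\varepsilon$, and let $\Psi_1(0)<\mathcal M_1$. Initially $N<1$ and $|\tD|<\varepsilon$. If $N\le1$ and $|\tD|\le\varepsilon$ on $[0,t]$, then \eqref{key} gives
\[
N(t)\le CN(0)<1,\qquad |\tD(t)|\le|\tD(0)|+C^2N(0)<\varepsilon .
\]
By continuity these inequalities hold on all of $[0,T_*)$. In particular,
\[
\Psi_1(t)\le CN(0)+2\tD(0)^2+2C^4N(0)^2\le3C^4\Psi_1(0).
\]

The system is autonomous, so \eqref{key} now holds on every subinterval. Using it twice,
\[
T\,N(t+T)\le C\int_t^{t+T}N\dd t'\le C^2N(t).
\]
Thus $N$ is at least halved over each interval of length $2C^2$, and $N(t)\le2C\,2^{-t/(2C^2)}N(0)$. This proves \eqref{claim} with $\mathcal R_1=3C^4$ and $\omega=(\ln2)/(2C^2)$. Finally, $H^2(\Omega)$ embeds in $C(\overline\Omega)$, so $\max|\phi|+\max|\vartheta|\lesssim N^{1/2}$. Theorem~\ref{thm} is proved. \qed

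\section{Conclusion}\label{s:concl}

The local stability theorem of \cite{WDQ} follows, with an exponential rate, from the robustness of the exact predictor to a small delay error. The proof uses the size of $\tau$ and $\dot\tau$ but never the sign of $\tau$. Accordingly, it says nothing about large initial delay errors or about convergence of $\hD$ to $D$. Both are seen in the simulations of \cite{WDQ}, and neither is part of its theorem. An analysis of them would have to use the particular form of the update law.

\appendix
\section{Existence of solutions}\label{s:app}

Given data $(\phi_0,\vartheta_0,\hD_0)$, take $(\Delta+\lambda)\phi_0$ and $\partial_s\vartheta_0/D$ as the initial values of $\dot\phi$ and $\dot\vartheta$. Call the data \emph{compatible} if $N(0)<\infty$ and the following hold at $t=0$: the boundary conditions in \eqref{plant}, their first time derivatives, the law \eqref{law}, and the first identity in \eqref{diff}. The state of any solution is compatible whenever $\underline D<\hD<\overline D$.

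\begin{proposition}
If $\underline D<D<\overline D$, then all compatible data with sufficiently small $\Psi_1(0)$ generate a solution on $[0,\infty)$. The threshold may depend on $D$.
\end{proposition}

\begin{proof}
Let $\delta=\min\{D-\underline D,\overline D-D\}$. It suffices to construct a solution on $[0,T]$ from compatible data with $N(0)\le1$ and $|\tD(0)|\le\delta/2$, with $T\le D$ independent of the data. For small $\Psi_1(0)$, Theorem~\ref{thm} then preserves these two bounds at times $T,2T,\dots$, and the successive pieces join with matching first derivatives.

On $[0,D]$ the data prescribe $b$, and hence $\phi$. By compatibility, $\dot m=\dot\phi-s\dot b$ starts in $H^1_0$. It solves
\[
(\partial_t-\Delta-\lambda)\dot m=s(\partial_\theta^2\dot b+\lambda\dot b-\ddot b)
\]
with zero boundary values and a square-integrable source. The standard energy estimate puts $\dot m$ in $C([0,D];H^1_0)\cap L^2(0,D;H^2)\cap H^1(0,D;L^2)$, with norm $\lesssim1$. So $\phi$ has the required regularity.

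Consider the map
\[
(\Phi,\hD)\mapsto\Big(F(\hD)X,\ \hD_0+\varrho\int_0^t\tau\dd t'\Big)
\]
on continuous pairs on $[0,T]$ that have the prescribed initial values and satisfy $\|\Phi\|\le R$ and $|\hD-\hD_0|\le\delta/4$. By Lemma~\ref{l:ker}, $\tau$ is a bounded Lipschitz function of the pair, and $F(\hD)X$ is Lipschitz in $\hD$. The unknown part of $\Phi$ enters $F$ only through $r<T/D$, where $\int r^{-1/2}\dd r\lesssim\sqrt T$. Take $R$ large and then $T$ small. The map preserves the set and contracts the norm $\sup\|\Phi\|+T^{-1/2}\sup|\hD|$ by a factor $O(\sqrt T)$. At its fixed point, $\hD$ is $C^1$ and the projection is inactive.

It remains to check the regularity of $\Phi$. Freeze this $\hD$. The affine map $\Phi\mapsto F(\hD)X$ has only one continuous fixed point. By compatibility and the product rule, it preserves the affine space
\[
\{\Phi:\ \Lambda^2\Phi\in H^1(0,T;L^2(\T)),\ \Phi(0)=\vartheta_0(1)\},
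\]
and its linear part again has norm $O(\sqrt T)$ there. So $\Phi$ belongs to this space, with a uniform bound. The computation preceding \eqref{tau} now shows that $\dot{\hD}=\varrho\tau$ is Lipschitz, with a uniform constant. Repeat the argument with the additional conditions $\Lambda\Phi\in H^2(0,T;L^2(\T))$ and $\dot\Phi(0)=\partial_s\vartheta_0(1)/D$. This smaller space contains $2\Phi(0)-\Phi(-t)$, so it is not empty, and it is preserved because the first identity in \eqref{diff} holds at $t=0$. Hence $\Phi$ belongs to it, and $N$ is finite and continuous on $[0,T]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Art} Z.~Artstein. Linear systems with delayed controls: a reduction. \emph{IEEE Transactions on Automatic Control}, 27(4):869--879, 1982.

\bibitem{BCP} D.~Bresch-Pietri, J.~Chauvin, and N.~Petit. Adaptive control scheme for uncertain time-delay systems. \emph{Automatica}, 48(8):1536--1552, 2012.

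\bibitem{BK} D.~Bresch-Pietri and M.~Krstic. Delay-adaptive predictor feedback for systems with unknown long actuator delay. \emph{IEEE Transactions on Automatic Control}, 55(9):2106--2112, 2010.

\bibitem{CB} A.~Ciss\'e and M.~Boutayeb. Predictor-based stabilization of a delayed hetero-dimensional shoreline--bathymetry system. arXiv:2609.34938, 2026.

\bibitem{Dat} R.~Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. \emph{SIAM Journal on Mathematical Analysis}, 3(3):428--445, 1972.

\bibitem{FBG} G.~Ferrari-Trecate, A.~Buffa, and M.~Gati. Analysis of coordination in multi-agent systems through partial difference equations. \emph{IEEE Transactions on Automatic Control}, 51(6):1058--1063, 2006.

\bibitem{FK} P.~Frihauf and M.~Krstic. Leader-enabled deployment onto planar curves: a PDE-based approach. \emph{IEEE Transactions on Automatic Control}, 56(8):1791--1806, 2011.

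\bibitem{GQD} D.~Guan, J.~Qi, and M.~Diagne. Robustness of reaction-diffusion PDEs predictor-feedback to stochastic delay perturbations. arXiv:2302.02869, 2023.

\bibitem{KK} I.~Karafyllis and M.~Krstic. Delay-robustness of linear predictor feedback without restriction on delay rate. \emph{Automatica}, 49(6):1761--1767, 2013.

\bibitem{Krs} M.~Krstic. Control of an unstable reaction-diffusion PDE with long input delay. \emph{Systems \& Control Letters}, 58(10):773--782, 2009.

\bibitem{LPS1} H.~Lhachemi, C.~Prieur, and R.~Shorten. An LMI condition for the robustness of constant-delay linear predictor feedback with respect to uncertain time-varying input delays. arXiv:1902.07778, 2019.

\bibitem{LPS2} H.~Lhachemi, C.~Prieur, and R.~Shorten. Robustness of constant-delay predictor feedback for in-domain stabilization of reaction-diffusion PDEs with time- and spatially-varying input delays. arXiv:2002.09200, 2020.

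\bibitem{QVK} J.~Qi, R.~Vazquez, and M.~Krstic. Multi-agent deployment in 3-D via PDE control. \emph{IEEE Transactions on Automatic Control}, 60(4):891--906, 2015.

\bibitem{QWFD} J.~Qi, S.~Wang, J.~Fang, and M.~Diagne. Control of multi-agent systems with input delay via PDE-based method. \emph{Automatica}, 106:91--100, 2019.

\bibitem{SK} A.~Smyshlyaev and M.~Krstic. Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations. \emph{IEEE Transactions on Automatic Control}, 49(12):2185--2202, 2004.

\bibitem{WDQ} S.~Wang, M.~Diagne, and J.~Qi. Delay-adaptive compensator for 3-D space formation of multi-agent systems with leaders actuation. arXiv:2302.04575, 2023.

\bibitem{WQD} S.~Wang, J.~Qi, and M.~Diagne. Adaptive boundary control of reaction-diffusion PDEs with unknown input delay. \emph{Automatica}, 134:109909, 2021.

\end{thebibliography}
\end{document}
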